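\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\inj}{inj}
\DeclareMathOperator{\Sec}{Sec}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

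\title{Harmonic Map Regression: A Short Proof of the Oracle Inequality and of Topological Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Chen's oracle inequality for Sobolev-penalized regression with responses in a compact Riemannian manifold, and hence of the rate $n^{-2s/(2s+1)}$. Collapsing the manifold onto a sphere shows that the Fr\'echet risk grows quadratically on the whole target. A contraction argument then reduces the stochastic error to the maximum of a quadratic function on a Hilbert space, which is found by completing the square. The proof uses no metric entropy, chaining, concentration inequality, peeling or preliminary consistency. It covers every Sobolev order~$s$, every sign of curvature and every sample size, with explicit constants. For penalty parameters tending to infinity the original statement needs an additional term of order $1/n$, which we supply and show to be necessary. One application of the bounded differences inequality then gives recovery of the homotopy class, also for every~$s$.
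\end{abstract}

\section{Introduction}\label{sec:intro}

The Euclidean smoothing spline of order~$s$ attains the squared-error rate $n^{-2s/(2s+1)}$, the optimal rate for that smoothness \citep{Stone1982}. Its analysis can be carried out in a single Hilbert space, whose squared norm is $\int|h|^2+\lambda\int|h^{(s)}|^2$. Point evaluation has squared norm of order $\lambda^{-1/(2s)}$ in this space, and this quantity divided by~$n$ is the order of the variance \citep[see][]{EL2006}. This paper shows that the same computation controls the estimator when the responses lie in a compact manifold~$M$.

Two difficulties have to be overcome. First, the squared geodesic distance $d_M^2$ is not convex on~$M$, so convexity compares excess risk with estimation error only near the regression function. Second, the estimator is a nonlinear function of the data, defined by minimization over a nonconvex set that may have many components.

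Penalized empirical risk minimization for manifold-valued responses was studied by \citet{SteinkeHein2008}. The estimator considered here is
\begin{equation}\label{eq:estimator}
  \hat F_n\in\argmin_{F\in\cH^s(I,M)}\bigl\{R_n(F)+\lambda J_s(F)\bigr\},
  \qquad R_n(F)=\frac1n\sum_{i=1}^n d_M^2(Y_i,F(t_i)),
\end{equation}
where $I=[0,1]$ and $J_s(F)=\int_I|F^{(s)}|^2$ is computed in an isometric embedding. \citet[Theorem~4.5]{Chen2026} calls it harmonic map regression and gives an oracle inequality for it. That argument passes through the Birman--Solomjak entropy bound, a Bernstein condition, a localized Dudley integral, Bousquet's inequality and dyadic peeling. An Arzel\`a--Ascoli argument is then used to place the estimator in the region where a local variance inequality applies.

In related work, \citet{ALP2020} obtain rates for Fr\'echet means from a variance inequality and entropy bounds, and \citet{ACL2019} prove oracle inequalities for regularized procedures with Lipschitz losses under a Bernstein condition. \citet{MST2026} obtain rates for kernel ridge regression on spheres, with responses confined to a fixed cap on which the loss is convex.

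Our proof has two steps, and topological recovery is a consequence.

\emph{A global variance inequality.}
Lemma~\ref{lem:variance} gives quadratic growth of the Fr\'echet function at every point of~$M$, including points on the cut locus. The estimator therefore never has to be localized. The closest results are those of \citet[Theorem~A.2]{Schotz2026} and \citet[Proposition~4.6]{BBS2026}, who prove quadratic growth inside convex domains of radius less than $\pi/(2\sqrt\kappa)$ in $\mathrm{CAT}(\kappa)$ spaces. The use of spherical comparison followed by a convexity inequality is already present in that work, which builds on \citet{Yokota2016}. Our case is easier in that the data ball is centered at the mean, but we need the conclusion outside that ball. The classical map that collapses the complement of a geodesic ball to a point provides it.

\emph{Completing the square.}
Proposition~\ref{prop:offset} bounds the empirical process minus a quadratic term, over all maps at once. Localization by a negative quadratic term is the offset method of \citet{LRS2015}; see also \citet{KRV2022}. We take as offset the squared smoothing-spline norm. Since it does not depend on the data, it passes unchanged through symmetrization and through the vector contraction argument of \citet{Maurer2016}, which extends that of \citet{MeirZhang2003}. After contraction the process is linear and the constraint $F(t)\in M$ can be dropped. The oracle inequality (Theorem~\ref{thm:oracle}) follows in a few lines.

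\emph{Topological recovery.}
The smoothing-spline norm dominates the uniform norm, and uniformly close loops are homotopic. The same estimates thus yield the class recovery of \citet[Theorem~6.7]{Chen2026}, under weaker hypotheses (Theorem~\ref{thm:recovery}).

The contribution is the combination of these devices. Apart from elementary facts, the proof of the oracle inequality quotes only Rauch's comparison theorem and the Sobolev inequality on an interval. The contraction argument is written out in full.

Section~\ref{sec:prelim} states the geometric and analytic lemmas, Section~\ref{sec:model} describes the model, Section~\ref{sec:main} contains the oracle inequality, Section~\ref{sec:topology} treats homotopy classes, and Section~\ref{sec:discussion} comments on scope. Complete proofs are in the Appendix, and none relies on a result of \citet{Chen2026}.

\section{Geometric and analytic preliminaries}\label{sec:prelim}

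Throughout, $M$ is a smooth, compact, connected Riemannian manifold of positive dimension without boundary, with a fixed isometric embedding $M\subset\bR^D$. Constants that depend on~$M$ may depend on this embedding. Put $\Delta=\diam(M)$. By compactness there is $C_M<\infty$ with $|y-y'|\le d_M(y,y')\le C_M|y-y'|$. The triangle inequality then gives
\begin{equation}\label{eq:lipschitz}
  \bigl|d_M^2(z,y)-d_M^2(z,y')\bigr|\le L\,|y-y'|
  \qquad(z,y,y'\in M),\qquad L=2\Delta C_M.
\end{equation}

\subsection{Riemannian geometry}

Let $\kappa_+=\max(\sup\Sec_M,0)$, with $\kappa_+=0$ in dimension one, and set
\[
  \rho=\min\Bigl\{\tfrac12\inj(M),\ \frac{\pi}{2\sqrt{\kappa_+}}\Bigr\}.
\]
Note that $0<2\rho\le\inj(M)\le\Delta$. A Fr\'echet mean of a random point $Y\in M$ is a minimizer of $y\mapsto\bE\,d_M^2(Y,y)$.

\begin{lemma}[Global variance inequality]\label{lem:variance}
Let $p$ be a Fr\'echet mean of $Y$, suppose that $d_M(Y,p)<\rho$ almost surely, and let $\sigma^2=\bE\,d_M^2(Y,p)$. Then for every $y\in M$,
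\begin{equation}\label{eq:variance}
  \bE\,d_M^2(Y,y)-\sigma^2\ \ge\ \frac{\rho(\rho-\sigma)}{\Delta^2}\,d_M^2(p,y).
\end{equation}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:variance}.
\end{proof}

\begin{remark}[Dependence on the noise]
The factor $\rho-\sigma$ is needed even on flat targets. On the unit circle, where $\rho=\pi/2$, let $Y$ take the angles $\pm\sigma$ with equal probability. At the antipode of the mean, the left side of \eqref{eq:variance} equals $(\pi-\sigma)^2-\sigma^2=(1-\sigma/\rho)\pi^2$. In particular, the constant~$1$ valid in Hadamard spaces, which is used in \citet[Theorem~4.4]{Chen2026}, is not available globally on compact targets with $\Sec_M\le0$.
\end{remark}

\subsection{Sobolev spaces and the smoothing-spline norm}

Fix an integer $s\ge1$. For $h\in H^s(I,\bR^D)$ write $J_s(h)=\int_I|h^{(s)}|^2\,dt$, and let $\cH^s(I,M)$ be the set of those $h$ whose continuous representative takes values in~$M$. We use the Sobolev inequality in the following form \citep[Theorems~4.12 and~5.2]{Adams2003}: $(\int_I|h|^2+J_s(h))^{1/2}$ is equivalent to the usual $H^s$ norm, and there is a constant $A_s$ such that
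\begin{equation}\label{eq:sobolev}
  \sup_{t\in I}|h(t)|^2\le A_s\Bigl(\int_I|h|^2\,dt+J_s(h)\Bigr).
\end{equation}
Given $\lambda>0$ and a probability density $f$ on $I$ with $0<c_f\le f\le C_f<\infty$, define the Hilbert norm
\[
  \norm{h}_\lambda^2=\int_I|h|^2f\,dt+\lambda J_s(h).
\]

\begin{lemma}[Point evaluation]\label{lem:evaluation}
For scalar or vector-valued $h\in H^s$ and every $t\in I$,
\[
  |h(t)|^2\le K_\lambda\norm{h}_\lambda^2,
  \qquad K_\lambda=\frac{A_s}{c_f}\max\{1,\lambda^{-1/(2s)}\}.
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:evaluation}.
\end{proof}

\section{The regression model}\label{sec:model}

\subsection{Assumptions}

The observations $(t_i,Y_i)$, $i=1,\dots,n$, are independent copies of $(t,Y)\in I\times M$. Let $m(t)$ be a measurable conditional Fr\'echet mean of $Y$ given~$t$, and set
\[
  R(F)=\bE\,d_M^2(Y,F(t)),\qquad \cE(F)=R(F)-R(m),\qquad
  \sigma_0^2=\sup_t\bE[d_M^2(Y,m(t))\mid t].
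\]
The hypotheses and their numbering are those of \citet{Chen2026}.
\begin{enumerate}[label=(A\arabic*),leftmargin=*,nosep]
\item \emph{Curvature.} $\Sec_M$ is bounded, as is automatic on a compact manifold.
\item \emph{Design.} The law of $t$ has a density $f$ with $0<c_f\le f\le C_f<\infty$.
\item \emph{Noise.} For some $r_0<\rho$ and every $t$, the conditional law of $Y$ is concentrated on the ball of radius $r_0$ about $m(t)$.
\item \emph{Smoothness.} $m\in\cH^s(I,M)$ and $J_s(m)\le B$.
\end{enumerate}
Since $\sigma_0\le r_0<\rho$, we may define
\begin{equation}\label{eq:constants}
  \gamma=\frac{\rho(\rho-\sigma_0)}{\Delta^2}\in(0,1),
  \qquad C_*=\frac{4\pi DL^2A_s}{\gamma\,c_f}.
\end{equation}
These constants depend only on $s$, $M$, $c_f$ and $\sigma_0^2$.

\subsection{Estimator}

We let $\hat F_n$ be any measurable choice of minimizer in \eqref{eq:estimator}. The minimum is attained, because a minimizing sequence is bounded in $H^s$ and so has a subsequence converging weakly and uniformly, along which $R_n$ is continuous and $J_s$ is lower semicontinuous. Write
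\[
  V(F)=\cE(F)+\lambda J_s(F),\qquad \nu_n(F)=R(F)-R_n(F)
\]
for the penalized excess risk and the centered empirical process. The only property of the estimator used in the oracle inequality is the rearranged definition
\begin{equation}\label{eq:basic}
  V(\hat F_n)\le V(F)+\nu_n(\hat F_n)-\nu_n(F)
  \qquad\text{for all }F\in\cH^s(I,M).
\end{equation}

\section{Oracle inequality and convergence rate}\label{sec:main}

We first compare $V$ with the norm $\norm{\cdot}_\lambda$ and then bound $\nu_n$ in terms of the same norm. Assumptions (A1)--(A3) are in force throughout this section.

\subsection{Global excess risk bound}

Applying Lemma~\ref{lem:variance} conditionally on $t$ and integrating gives, for every $G\in\cH^s(I,M)$,
\begin{equation}\label{eq:excess}
  \gamma\int_I d_M^2(G,m)\,f\,dt\le\cE(G).
\end{equation}
We also have $|G-F|^2\le2d_M^2(G,m)+2d_M^2(F,m)$ and $J_s(G-F)\le2J_s(G)+2J_s(F)$. As $\gamma\le1$, it follows that
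\begin{equation}\label{eq:coercive}
  \gamma\norm{G-F}_\lambda^2\le2V(G)+2V(F)
  \qquad\text{for all }F,G\in\cH^s(I,M).
\end{equation}

\subsection{Empirical process with a quadratic offset}

\begin{proposition}[Offset bound]\label{prop:offset}
For fixed $F\in\cH^s(I,M)$, let
\[
  S_F=\sup_{G\in\cH^s(I,M)}
  \Bigl\{\nu_n(G)-\nu_n(F)-\frac\gamma4\norm{G-F}_\lambda^2\Bigr\}.
\]
Then
\[
  \bE S_F\le\frac{2\pi DL^2K_\lambda}{\gamma n}
  =\frac{C_*}{2n}\max\{1,\lambda^{-1/(2s)}\}.
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{app:offset}.
\end{proof}

\subsection{Oracle inequality}

By \eqref{eq:coercive}, the offset is small enough to be absorbed into \eqref{eq:basic}. This gives the main result.

\begin{theorem}[Oracle inequality and rate]\label{thm:oracle}
Assume \textup{(A1)--(A3)}. For all integers $s,n\ge1$ and all $\lambda>0$, the following hold, with infima over $F\in\cH^s(I,M)$.
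\begin{enumerate}[label=(\alph*)]
\item \textbf{(Excess risk.)}
\[
  \bE\bigl[\cE(\hat F_n)+\lambda J_s(\hat F_n)\bigr]
  \le3\inf_F\bigl\{\cE(F)+\lambda J_s(F)\bigr\}
  +\frac{C_*}{n}\max\{1,\lambda^{-1/(2s)}\}.
\]
\item \textbf{(Estimation.)}
\[
  \bE\int_I d_M^2(\hat F_n,m)\,f\,dt
  \le\frac3\gamma\inf_F\bigl\{\cE(F)+\lambda J_s(F)\bigr\}
  +\frac{C_*}{\gamma n}\max\{1,\lambda^{-1/(2s)}\}.
\]
\item \textbf{(Rate.)} If \textup{(A4)} also holds and $\lambda=\lambda_n\asymp n^{-2s/(2s+1)}$, then
\[
  \bE\int_I d_M^2(\hat F_n,m)\,f\,dt\le C\,n^{-2s/(2s+1)},
\]
where $C$ depends only on $s,M,c_f,\sigma_0^2,B$ and the constants in the choice of $\lambda_n$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:oracle}.
\end{proof}

\begin{remark}[Comparison with the original statement]\label{rem:comparison}
Theorem~4.5 of \citet{Chen2026} bounds $\bE\,\cE(\hat F_n)$ by
\begin{equation}\label{eq:original}
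  C_1\inf_F\bigl\{\cE(F)+\lambda J_s(F)\bigr\}+\frac{C_2}{n\lambda^{1/(2s)}},
\end{equation}
for some $C_1,C_2$ depending on $s,M,c_f,C_f,\sigma_0^2$. It bounds the estimation error by \eqref{eq:original} divided by a curvature factor $\eta(\kappa_+,r_0)\in(0,1]$, for $n$ beyond a threshold when the curvature is positive. The rate carries the same factor $1/\eta$.

For $\lambda\le1$, Theorem~\ref{thm:oracle} gives all of these bounds with $C_1=3/\gamma$ and $C_2=C_*/\gamma$, and with no threshold on~$n$. Any bounded range $\lambda\le\lambda_{\max}$, $\lambda_{\max}\ge1$, is covered after multiplying $C_2$ by $\lambda_{\max}^{1/(2s)}$. The original is stated for all $\lambda>0$, but in that generality its remainder has to be corrected as above, as the next example shows.
\end{remark}

\begin{example}[The term $1/n$ is necessary]\label{ex:large}
Let $M$ be the unit circle in $\bR^2$, let $t$ be uniform, and let $Y$ be independent of $t$ and take the angles $\pm r$ with equal probability, where $r=\pi/6$. A point at angle $|u|>2r$ is farther than $r$ from both values, while for $|u|\le2r$ the distances are $|u\mp r|$. Hence $m$ is the constant angle~$0$, and the unique sample Fr\'echet mean is the average angle~$\bar Y$, with $\cE(\bar Y)=\bar Y^2$.

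Fix $n$ and let $\lambda\to\infty$. Then \eqref{eq:original} tends to zero. On the other hand, $J_s(\hat F_n)\le\Delta^2/\lambda$, so the estimators are precompact in the uniform norm. Each limit is a polynomial curve in the circle, hence constant, and has empirical risk at most $R_n(\bar Y)$. Thus $\hat F_n\to\bar Y$ uniformly, and $\bE\,\cE(\hat F_n)\to r^2/n>0$.
\end{example}

\section{Topological recovery}\label{sec:topology}

Now replace $I$ by the circle $\bR/\bZ$. Other circumferences reduce to this one by rescaling $t$ and~$\lambda$. Lemma~\ref{lem:evaluation} holds with arcs in place of subintervals, so Proposition~\ref{prop:offset} and Theorem~\ref{thm:oracle} hold with the same proofs. Write $[F]$ for the free homotopy class of a loop, and put
\[
  \beta=\frac{\gamma\rho^2c_f}{16\,C_M^2A_s}.
\]

\begin{theorem}[Recovery of the homotopy class]\label{thm:recovery}
Assume \textup{(A1)--(A4)} on $\bR/\bZ$.
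\begin{enumerate}[label=(\alph*)]
\item \textbf{(Recovery.)} If $\lambda\le1$, $\lambda^{1-1/(2s)}J_s(m)\le\beta$ and $n\lambda^{1/s}\ge C_*/\beta$, then
\[
  \bP\bigl([\hat F_n]\ne[m]\bigr)
  \le\exp\Bigl(-\frac{\beta^2n\lambda^{1/s}}{2\Delta^4}\Bigr).
\]
\item \textbf{(Breakdown.)} Let $s=1$, and suppose that the infimum $\Lambda$ of the lengths of loops in $[m]$ is positive. If $\lambda\ge\Delta^2/\Lambda^2$, then neither $\hat F_n$ nor any minimizer of $V$ lies in~$[m]$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:recovery}.
\end{proof}

\begin{remark}[The Dirichlet penalty]
For $s=1$, part~(a) gives recovery with probability tending to one whenever $\lambda_n\to0$ and $n\lambda_n\to\infty$. For $\lambda_n=c_\lambda n^{-2/3}$, the condition involving $m$ reads $n\ge c_\lambda^{3/2}(J_1(m)/\beta)^3$, which is the cubic dependence on the energy in \citet[Theorem~6.7]{Chen2026}. The failure probability is eventually at most $\exp(-cn^{1/3})$, so almost surely the class is correct for all but finitely many~$n$. Neither the lower bound on $c_\lambda$ nor the restriction $r_0\le\rho/4$ imposed there is required.
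\end{remark}

\section{Discussion}\label{sec:discussion}

Geometry enters the oracle inequality only through the Lipschitz bound \eqref{eq:lipschitz} and the growth bound \eqref{eq:excess}. Smoothness enters the stochastic term only through the number $K_\lambda$. Because these bounds are global, the argument does not distinguish between signs of curvature or between components of $\cH^s(I,M)$.

The constants are explicit but are not claimed to be sharp. In particular, $C_*$ depends on the embedding and does not vanish with the noise. We have not revisited the other results of \citet{Chen2026}, such as the minimax lower bound, the tail bound for the excess risk and the pointwise theory.

\appendix

\section{Proofs for Section~\ref{sec:prelim} (Preliminaries)}

\subsection{Proof of Lemma~\ref{lem:variance} (Global variance inequality)}\label{app:variance}

We use Rauch's theorem in the following form \citep[Chapter~10, Proposition~2.5]{doCarmo1992}. Suppose that $\Sec_M\le1$ and $\inj(M)\ge\pi$, and let $\Sigma$ be the unit sphere in $\bR\oplus T_pM$. Then the map
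\[
  \exp_p(\theta u)\longmapsto(\cos\theta,\ u\sin\theta),\qquad |u|=1,\quad0\le\theta<\pi,
\]
from the open ball $B_M(p,\pi)$ to $\Sigma$ does not increase the lengths of curves. In dimension one it is a local isometry.

\begin{proof}
Both sides of \eqref{eq:variance} scale as squared distances, so we may rescale the metric to make $\rho=\pi/2$. Then $\Sec_M\le1$ and $\Delta\ge\inj(M)\ge\pi$.

Extend the map above to $\Phi\colon M\to\Sigma$ by sending the complement of $B_M(p,\pi)$ to the pole $(-1,0)$. Thus $\Phi(y)=(\cos\theta_y,\ u_y\sin\theta_y)$, where $\theta_y=\min\{d_M(p,y),\pi\}$ and $u_y$ is a unit vector. We claim that
\begin{equation}\label{eq:collapse}
  d_\Sigma(\Phi(z),\Phi(y))\le d_M(z,y)\qquad\text{for all }z,y\in M.
\end{equation}
If a minimizing geodesic from $z$ to $y$ stays in $B_M(p,\pi)$, this is Rauch's theorem. Otherwise it passes through a point $w$ with $\theta_w=\pi$. Since $y\mapsto\theta_y$ is $1$-Lipschitz, its length is then at least $(\pi-\theta_z)+(\pi-\theta_y)$, which is the length of a path from $\Phi(z)$ to $\Phi(y)$ through the pole. This proves \eqref{eq:collapse}.

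Fix $y$, and write $\theta=\theta_y$, $r=d_M(Y,p)<\pi/2$ and $\delta=d_\Sigma(\Phi(Y),\Phi(y))$. The function $x/\sin x$, with value $1$ at $0$, increases on $[0,\pi)$. Hence, whichever of $r$ and $\delta$ is larger,
\[
  \delta^2-r^2=\int_r^\delta2x\,dx
  \ge\frac{2r}{\sin r}\int_r^\delta\sin x\,dx
  =\frac{2r}{\sin r}(\cos r-\cos\delta).
\]
Here $\cos\delta=\ip{\Phi(Y)}{\Phi(y)}=\cos r\cos\theta+\sin r\sin\theta\,\ip{u_Y}{u_y}$ and $ru_Y=\log_pY$. Together with \eqref{eq:collapse}, this gives
\begin{equation}\label{eq:pointwise}
  d_M^2(Y,y)-r^2\ \ge\ 2(1-\cos\theta)\,r\cot r-2\sin\theta\,\ip{\log_pY}{u_y}.
\end{equation}

Because $r<\inj(M)/2$, the Fr\'echet function is differentiable at its minimizer $p$, with gradient $-2\bE\log_pY$. The last term of \eqref{eq:pointwise} therefore has mean zero. For the other term, use
\[
  r\cot r\ge\cos r\ge1-\frac r\rho,\qquad
  2(1-\cos\theta)=4\sin^2\frac\theta2\ge\frac{4\theta^2}{\pi^2}\ge\frac{4\,d_M^2(p,y)}{\Delta^2},
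\]
where the last step holds because $\Delta\ge\max\{\pi,d_M(p,y)\}$. Taking expectations in \eqref{eq:pointwise} and using $\bE r\le\sigma$ and $4\ge\rho^2$ gives \eqref{eq:variance}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:evaluation} (Point evaluation)}\label{app:evaluation}

\begin{proof}
Choose an interval $[a,a+b]\subset I$ containing $t$, of length $b=\min\{1,\lambda^{1/(2s)}\}$. Applying \eqref{eq:sobolev} to $x\mapsto h(a+bx)$ gives
\[
  |h(t)|^2\le\frac{A_s}{b}\Bigl(\int_I|h|^2\,dt+b^{2s}J_s(h)\Bigr)
  \le\frac{A_s}{c_fb}\norm{h}_\lambda^2,
\]
since $b^{2s}\le\lambda$, $f\ge c_f$ and $c_f\le1$.
\end{proof}

\section{Proofs for Section~\ref{sec:main} (Oracle inequality)}

\subsection{Proof of Proposition~\ref{prop:offset} (Offset bound)}\label{app:offset}

Let $\varepsilon_i$ be uniform random signs and let $\xi_i\sim N(0,\frac\pi2\mathrm{Id}_D)$, all independent of one another and of the data. The normalization gives $\bE|\ip{\xi_i}{v}|=|v|$ and $\bE|\xi_i|^2=\pi D/2$. The next lemma and its proof are due to \citet{Maurer2016}.

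\begin{lemma}[Contraction]\label{lem:contraction}
Let $\cG$ be a finite set, let $a,\psi_i\colon\cG\to\bR$ and $v_i\colon\cG\to\bR^D$, and suppose that $|\psi_i(G)-\psi_i(G')|\le|v_i(G)-v_i(G')|$ for all $i,G,G'$. Then
\[
  \bE\max_{\cG}\Bigl\{a+\sum_{i=1}^n\varepsilon_i\psi_i\Bigr\}
  \le\bE\max_{\cG}\Bigl\{a+\sum_{i=1}^n\ip{\xi_i}{v_i}\Bigr\}.
\]
\end{lemma}

\begin{proof}
Replace one summand at a time, conditioning on the others and absorbing them into~$a$. It thus suffices to treat $n=1$, and we drop the index. Let $G_\pm$ maximize $a\pm\psi$, and put $W(\xi)=\max_{\cG}\{a+\ip{\xi}{v}\}$. Evaluating $W(\xi)$ and $W(-\xi)$ at $G_+$ and $G_-$, in either order, gives
\[
  W(\xi)+W(-\xi)\ge a(G_+)+a(G_-)+\bigl|\ip{\xi}{v(G_+)-v(G_-)}\bigr|.
\]
The last term has mean $|v(G_+)-v(G_-)|\ge\psi(G_+)-\psi(G_-)$. Hence $2\bE W(\xi)\ge\max(a+\psi)+\max(a-\psi)$, as required.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:offset}]
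The expression defining $S_F$ is continuous in $G$ on the separable space $\cH^s(I,M)$. So $S_F$ is measurable, and by monotone convergence it suffices to bound the expected maximum over an arbitrary finite set $\cG\subset\cH^s(I,M)$. The term $\nu_n(F)$ has mean zero and may be omitted.

Write $a(G)=-\frac\gamma4\norm{G-F}_\lambda^2$ and $\ell_i(G)=d_M^2(Y_i,G(t_i))$, and let $\ell_i'$ be the same loss on an independent copy of the sample. Then
\begin{align*}
  \bE\max_{\cG}\{a+\nu_n\}
  &\le\bE\max_{\cG}\Bigl\{a+\frac1n\sum_i\varepsilon_i(\ell_i'-\ell_i)\Bigr\}
  \le\bE\max_{\cG}\Bigl\{a+\frac2n\sum_i\varepsilon_i\ell_i\Bigr\}\\
  &\le\bE\max_{G\in\cG}\Bigl\{a(G)+\frac{2L}n\sum_i\ip{\xi_i}{(G-F)(t_i)}\Bigr\}.
\end{align*}
The first step uses Jensen's inequality and the symmetry of $\ell_i'-\ell_i$. The second splits the maximum in two and gives half of $a$ to each part. The third is Lemma~\ref{lem:contraction}, applied conditionally on the data, with \eqref{eq:lipschitz}.

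By Lemma~\ref{lem:evaluation} and the Riesz theorem, there are scalar functions $k_t\in H^s$ with $\norm{k_t}_\lambda^2\le K_\lambda$ and $\ip{v}{h(t)}=\ip{k_tv}{h}_\lambda$ for all $v\in\bR^D$ and $h\in H^s(I,\bR^D)$. Put $w=\frac{2L}n\sum_ik_{t_i}\xi_i$. The last maximum is at most
\[
  \sup_{h\in H^s(I,\bR^D)}\Bigl\{\ip{w}{h}_\lambda-\frac\gamma4\norm{h}_\lambda^2\Bigr\}
  =\frac{\norm{w}_\lambda^2}{\gamma}.
\]
Since the $\xi_i$ are independent and centered, the cross terms in $\norm{w}_\lambda^2$ have mean zero, and
\[
  \bE\norm{w}_\lambda^2=\frac{4L^2}{n^2}\sum_i\bE\norm{k_{t_i}}_\lambda^2\;\bE|\xi_i|^2
  \le\frac{2\pi DL^2K_\lambda}{n}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:oracle} (Oracle inequality and rate)}\label{app:oracle}

\begin{proof}
Fix $F\in\cH^s(I,M)$. By \eqref{eq:basic}, the definition of $S_F$ and \eqref{eq:coercive},
\[
  V(\hat F_n)\le V(F)+\frac\gamma4\norm{\hat F_n-F}_\lambda^2+S_F
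  \le\frac32V(F)+\frac12V(\hat F_n)+S_F.
\]
All terms are finite, so
\begin{equation}\label{eq:pathwise}
  V(\hat F_n)\le3V(F)+2S_F.
\end{equation}
Take expectations, apply Proposition~\ref{prop:offset}, and take the infimum over~$F$. This proves~(a). Part~(b) follows from (a) and \eqref{eq:excess}. For~(c), take $F=m$ in (b). Then $V(m)\le\lambda_nB$, and both terms are $O(n^{-2s/(2s+1)})$.
\end{proof}

\section{Proofs for Section~\ref{sec:topology} (Topological recovery)}

\subsection{Proof of Theorem~\ref{thm:recovery} (Recovery of the homotopy class)}\label{app:recovery}

We use the bounded differences inequality \citep[Theorem~6.2]{BLM2013}: if $S$ is a function of $n$ independent variables, and changing any one of them changes $S$ by at most~$b$, then $\bP(S\ge\bE S+u)\le\exp(-2u^2/(nb^2))$ for $u>0$.

\begin{proof}
Part~(a). If $\sup_td_M(\hat F_n(t),m(t))<\rho$, then $\exp_{m(t)}\bigl(x\log_{m(t)}\hat F_n(t)\bigr)$, $x\in[0,1]$, is a homotopy from $m$ to $\hat F_n$. On the event $[\hat F_n]\ne[m]$, Lemma~\ref{lem:evaluation}, \eqref{eq:coercive} and \eqref{eq:pathwise} with $F=m$ therefore give
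\[
  \rho^2\le C_M^2K_\lambda\norm{\hat F_n-m}_\lambda^2
  \le\frac{4C_M^2K_\lambda}{\gamma}\bigl(2\lambda J_s(m)+S_m\bigr).
\]
Put $u=\beta\lambda^{1/(2s)}$. As $\lambda\le1$, the display says that $2\lambda J_s(m)+S_m\ge4u$. The hypotheses give $\lambda J_s(m)\le u$ and, by Proposition~\ref{prop:offset}, $\bE S_m\le u$. So the event implies $S_m\ge\bE S_m+u$. Changing one observation changes each $\nu_n(G)-\nu_n(m)$, and hence $S_m$, by at most $2\Delta^2/n$. The probability is thus at most $\exp(-nu^2/(2\Delta^4))$.

Part~(b). By the Cauchy--Schwarz inequality, every $H^1$ loop $G\in[m]$ has $\lambda J_1(G)\ge\lambda\Lambda^2\ge\Delta^2$. Both $R_n+\lambda J_1$ and $V$ are therefore at least $\Delta^2$ on~$[m]$. The constant map $Y_1$ has $R_n+\lambda J_1\le(1-1/n)\Delta^2$. The constant map $m(0)$ has $V\le R<\Delta^2$, because $d_M(Y,m(0))<2\rho\le\Delta$ when $t$ is near~$0$. Hence neither objective is minimized in~$[m]$.
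\end{proof}

\end{document}
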